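# NODE-PACKING AND COVERING IN HYPERGRAPHS WITH FEW ODD CYCLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $(0,1)$-matrix, viewed as the edge-node incidence matrix of a hypergraph. We compare the integer programs $\max\{c\cdot x: Ax\le 1,\ x\ge 0\}$ and $\min\{c\cdot x: Ax\ge 1,\ x\ge 0\}$ with their linear relaxations. Suppose $A$ has $n$ columns and no odd cycle of length at most $\ell$, where $\ell$ is at least a large constant times $\log^3 n$. We show that, for every $c\ge 0$, both relaxations are accurate within a factor $1+O(\sqrt{\log^3 n/\ell})$.

For unit weights we deduce bounds valid for every hypergraph. Let $\tau$ be the covering number, $\nu$ the matching number and $\Delta$ the largest absolute subdeterminant of $A$. Then $\tau-\nu=O((\log\Delta)^{1/3}\tau^{2/3}\log 2\tau)$, so a constant relative gap forces a subdeterminant of size $2^{\Omega(\tau/\log^3\tau)}$. For fixed $\Delta\ge2$ we obtain $\tau-\nu=O(\sqrt\tau\log 2\tau)$. These last two conclusions are best possible apart from the logarithmic factors.

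## 1. Introduction

A *hypergraph* $H$ consists of a finite set of nodes and a family of nonempty sets of nodes, called edges. We assume that each node lies in some edge, and we identify each edge with its row $a$ in the *edge-node incidence matrix* $A$. Given nonnegative node weights $c$, put

$$\alpha_c(H)=\max\{c\cdot x: Ax\le 1,\ x\ge 0,\ x\text{ integral}\},$$

$$\tau_c(H)=\min\{c\cdot x: Ax\ge 1,\ x\ge 0,\ x\text{ integral}\}.$$

These are the *node-packing* and *node-covering* problems. The values of their relaxations are written $\bar\alpha_c$ and $\bar\tau_c$, and the subscript is dropped when $c=1$. The same two problems for $A^T$, with unit weights, define the *matching number* $\nu$ and the *edge-covering number* $\delta$. By duality, $\nu\le\bar\tau\le\tau$ and $\alpha\le\bar\alpha\le\delta$.

An *odd cycle of length $j$*, for odd $j\ge3$, is a $j\times j$ submatrix of $A$ that is the incidence matrix of a graph cycle. Its edges may contain further nodes outside the cycle. Its determinant is $\pm2$. A hypergraph without odd cycles is *balanced*, and for such hypergraphs the König equalities $\tau=\nu$ and $\alpha=\delta$ hold.

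Tipnis and Trotter [1988] studied what survives of these equalities for nonbipartite graphs. For each bound on the difference between the node-packing problem and its relaxation, they found the excluded subgraphs that make the bound hold hereditarily. They allowed any nonnegative integral right-hand side, and showed that for graphs the all-ones vector on a subgraph is the worst case. One of their two obstructions to a difference below one is a pair of disjoint odd cycles. Here we ask to what extent odd cycles control the difference for an arbitrary $(0,1)$-matrix.

In Section 3 we prove that only short odd cycles can cause a substantial relative gap. If $H$ has $n$ nodes and no odd cycle of length at most $\ell$, then both relaxations have relative error at most $600\sqrt{\ln^3(2n)/\ell}$, provided this number is at most one. No restriction is placed on the edge sizes, the degrees or the nonnegative weights.

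Section 4 treats all hypergraphs, with unit weights. Call a sequence $C_1,\dots,C_k$ of odd cycles *triangular* if no edge of $C_j$ contains a node of $C_i$ for $i<j$. Let $\kappa$ be the greatest length of such a sequence, and let $\Delta$ be the largest absolute value of a subdeterminant of $A$. The cycles of a triangular sequence share no nodes and no edges, and together they form a block triangular submatrix. Thus

$$\kappa\le\log_2\Delta. \tag{1}$$

For a graph, $\kappa$ is the maximum number of node-disjoint odd cycles. Our main result is that, for an absolute constant $C$,

$$\tau-\nu\le C\,\ln(2\tau)\,\min\left\{\kappa^{1/3}\tau^{2/3},\ \sqrt{\kappa\Delta\tau}\right\}.$$

In particular $\tau/\nu\to1$ whenever $\log\Delta=o(\tau/\log^3\tau)$. We also exhibit graphs with $\Delta=2$ and $\tau-\nu\ge\sqrt\tau/8$.

The closest earlier results known to us concern graphs. Győri, Kostochka and Łuczak [1997] showed that a graph without short odd cycles becomes bipartite after few nodes are deleted. Bock, Faenza, Moldenhauer and Ruiz-Vargas [2014] approximated stable sets in terms of the number of disjoint odd cycles. Exact algorithms are known for $\Delta=2$ (Artmann, Weismantel and Zenklusen [2017]). For fixed $\Delta$ they are known when there are two nonzeros per row or per column (Fiorini, Joret, Weltge and Yuditsky [2021]) and for several particular formulations (Fiorini et al. [2026]).

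Unlike the argument for graphs, ours does not produce a small set of nodes meeting all odd cycles. It repeatedly merges two trial solutions and splits them again, at a small cost each time.

## 2. Balanced Hypergraphs

We use two classical theorems on balanced hypergraphs; see Conforti, Cornuéjols and Vušković [2006] for a survey. The first can be found in Berge [1972].

**Theorem 1** (Berge): The nodes of a balanced hypergraph can be colored red and blue so that every edge with at least two nodes receives both colors. $\square$

The second combines results of Berge and Las Vergnas [1970], Berge [1972], and Fulkerson, Hoffman and Oppenheim [1974].

**Theorem 2**: If $H$ is balanced, then $\alpha_c=\bar\alpha_c$ and $\tau_c=\bar\tau_c$ for all $c\ge0$, and $\tau=\nu$. $\square$

If the edges of $H$ cut out every subset of some three nodes, then $H$ has an odd cycle of length three. A hypergraph without such a cycle therefore has VC-dimension at most two. The theorems of Sauer [1972] and of Vapnik and Chervonenkis [1971] then give the following.

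**Theorem 3** (Sauer; Vapnik and Chervonenkis): Suppose $H$ has $n$ nodes and no odd cycle of length three.

(i) $H$ has at most $n^2$ distinct edges.

(ii) For each probability vector $\mu$ on the nodes and each $0<\theta\le1/2$, there is a probability vector $\mu'$ with $O(\theta^{-2}\log(1/\theta))$ nonzero components such that $|a\cdot\mu-a\cdot\mu'|\le\theta$ for every edge $a$. $\square$

Note that the absence of odd cycles of length at most $\ell$ passes to submatrices and to the transpose.

## 3. Hypergraphs without Short Odd Cycles

Throughout this section $H$ has $n$ nodes, no repeated edges, and no odd cycle of length at most $\ell$. We fix $c\ge0$ and write

$$\varepsilon=\frac{7\ln(2n)}{\ell},\qquad L=3\ln(2n),\qquad r^+=\max\{r,0\}.$$

Our first lemma is an approximate form of Theorem 1. It uses the forcing rule with which Cameron and Edmonds [1990] bicolor balanced matrices, and stops the forcing by the ball-growing device of Awerbuch [1985]. The point is that a conflict reached in few rounds has a small witness, however many nodes have been colored.

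**Lemma 1**: Every nonnegative integral vector $z$ can be written as a sum $z=z^1+z^2+d$ of nonnegative integral vectors such that $c\cdot d\le\varepsilon\,c\cdot z$ and

$$a\cdot(z^1+d)\ge1\quad\text{and}\quad a\cdot(z^2+d)\ge1\qquad\text{for each edge $a$ with } a\cdot z\ge2. \tag{2}$$

**Proof**: If $\varepsilon\ge1$, take $d=z$. Assume $\varepsilon<1$. When $z_v\ge2$, put $z^1_v=1$ and $z^2_v=z_v-1$; this settles all edges through $v$.

Let $U_0=\{v:z_v=1\}$. It remains to partition $U_0$ into red nodes, blue nodes and a set $D$ with $c(D)\le\varepsilon c(U_0)$, so that each edge with at least two nodes in $U_0$ either meets $D$ or receives both colors. The three parts are then assigned to $z^1$, $z^2$ and $d$. If $c(U_0)=0$, take $D=U_0$. Otherwise put $p_v=c_v+c(U_0)/n$, so that $p(U_0)\le2c(U_0)$.

We work in phases. We maintain a set $U$ of untreated nodes, initially $U_0$, and the family $\mathcal E$ of unsettled edges. Members of $\mathcal E$ are restricted to $U$, and each has at least two nodes.

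A phase begins by choosing a root $r\in U$, coloring it red, and setting $K_0=\{r\}$. Suppose $K_t$ has been colored. Let $F_t$ consist of those $v\in U\setminus K_t$ for which some $e_v\in\mathcal E$ has $e_v\setminus K_t=\{v\}$ and $e_v\cap K_t$ monochromatic. If $p(F_t)\le(\varepsilon/2)p(K_t)$, stop. Otherwise fix one such $e_v$ for each $v\in F_t$, give $v$ the color missing from $e_v\cap K_t$, and put $K_{t+1}=K_t\cup F_t$.

Suppose the phase stops at $K_t$. Since $p_r\ge c(U_0)/n$, we have $(1+\varepsilon/2)^t\le2n$. As $\ln(1+\varepsilon/2)\ge0.4\varepsilon$, it follows that

$$2t+1\le 5\ln(2n)/\varepsilon+1\le\ell.$$

We claim that no $e\in\mathcal E$ with $e\subseteq K_t$ is monochromatic. Suppose $e$ is. For each $v\in K_t\setminus\{r\}$ choose a *parent* in $e_v\setminus\{v\}$; it was colored in an earlier round than $v$. Let $W$ consist of two nodes of $e$ and all their ancestors. Then $|W|\le2t+1\le\ell$, so the columns in $W$ form a balanced matrix. Color $W$ as in Theorem 1, with $r$ red.

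This new coloring agrees with the old one, by induction on the round. Indeed, let $v\in W\setminus\{r\}$. The set $e_v\cap W$ contains $v$ and its parent. Its members other than $v$ come from earlier rounds and all have the same color. Hence the new coloring must give $v$ the opposite color, as the old one did. But now $e\cap W$ has at least two nodes and is monochromatic in the new coloring. This contradiction proves the claim.

To end the phase, keep the colors on $K_t$, add $F_t$ to $D$, and remove $K_t\cup F_t$ from $U$. Edges that meet $F_t$ or have both colors in $K_t$ are settled. Any other $e\in\mathcal E$ has a node outside $K_t$, by the claim. It cannot have exactly one, for that node would lie in $F_t$. So $e$ retains at least two nodes in $U$, and the next phase can start.

When $U$ is empty, all edges are settled. Summing over the phases gives $c(D)\le p(D)\le(\varepsilon/2)p(U_0)\le\varepsilon c(U_0)$. $\square$

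Fix one such decomposition for each $z$. To *resplit* two vectors with sum $z$ means to replace them by $z^1,z^2$ in the packing problem, and by $z^1+d,\ z^2+d$ in the covering problem. Their total weight changes by at most $\varepsilon\,c\cdot z$. For an edge $a$, let $N=a\cdot z$, and let $N_1,N_2$ be the products of $a$ with the two new vectors. By (2),

$$\begin{aligned}
&\text{packing:}&& N_1+N_2\le N, &&\text{and } N_1,N_2\le N-1 \text{ if } N\ge2;\\
&\text{covering:}&& N_1+N_2\ge N, &&\text{and } N_1,N_2\ge 1 \text{ if } N\ge2.
\end{aligned}\tag{3}$$

Resplitting will yield nearly feasible vectors, which we then repair. For any nonnegative integral $X$,

$$\alpha_c\ge c\cdot X-\bar\alpha_c\sum_a(a\cdot X-1)^+,\qquad
\tau_c\le c\cdot X+\bar\tau_c\sum_a(1-a\cdot X)^+. \tag{4}$$

For the first inequality, remove the excess units from each edge; no node has weight above $\bar\alpha_c$. For the second, add a cheapest node of each uncovered edge; its weight is at most $\bar\tau_c$.

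If $\ell\ge n$, then $H$ is balanced and Theorem 2 gives all the conclusions about $H$ in this section. The hypotheses of Lemma 2 and Theorem 4 below imply $\ell\ge3$. We may therefore assume $3\le\ell<n$. Then there are at most $n^2$ edges, by Theorem 3, and

$$n^2e^{-L}\le\varepsilon. \tag{5}$$

We first treat optimum solutions with a small denominator. The method, recoloring two classes at a time, is the one Berge [1972] used for balanced matrices.

**Lemma 2**: Suppose the packing relaxation has an optimum solution $x$ with $qx$ integral, where $q$ is a positive integer, and that $\gamma=105\,q\ln^2(2n)/\ell\le1$. Then $\alpha_c\ge(1-\gamma)\bar\alpha_c$. Under the same hypothesis on the covering relaxation, $\tau_c\le(1+\gamma)\bar\tau_c$.

**Proof**: We may assume $q\ge2$. Start with $X^1=qx$ and $X^2=\dots=X^q=0$. Perform $T=\lceil q^2L/2\rceil\le q^2L$ steps, each of which resplits a uniformly random pair of these vectors.

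Fix an edge $a$. Call $X^i$ *empty* if $a\cdot X^i=0$ and *crowded* if $a\cdot X^i\ge2$. Put $M=\sum_i(a\cdot X^i-1)^+$ for packing and $M=\sum_i(1-a\cdot X^i)^+$ for covering. Initially $M\le q$. By (3), no step increases $M$, and resplitting an empty vector with a crowded one decreases $M$ by at least one.

At all times, $\sum_i a\cdot X^i$ is at most $q$ for packing and at least $q$ for covering. In either case, if $M\ge1$, there are at least $M$ empty vectors and at least one crowded vector. So a step decreases $M$ with probability at least $2M/q^2$. At the end,

$$\mathbb E M\le q(1-2/q^2)^T\le qe^{-L}.$$

The expected relative change of $\sum_i c\cdot X^i$ in one step is at most $2\varepsilon/q$. Apply (4) to a uniformly chosen final $X^i$, take expectations, and use (5). This gives

$$\alpha_c\ge(1-2\varepsilon qL-\varepsilon)\,\bar\alpha_c,\qquad \tau_c\le(e^{2\varepsilon qL}+\varepsilon)\,\bar\tau_c.$$

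Since $\gamma=5\varepsilon qL\le1$, and $e^y\le1+2y$ on $[0,1]$, the lemma follows. $\square$

To avoid any dependence on denominators, we shall introduce $x$ gradually and resplit independent copies of a random vector. The effect on a single edge is described by the following process.

Given numbers $b_1,\dots,b_T\ge0$, a *counting process* is a sequence of random nonnegative integers $V_0=0,V_1,\dots,V_T$, in which the law of $V_t$ arises as follows.

1. Take independent copies $V,V'$ of $V_{t-1}$, and put $S=V+V'$.
2. By any rule, possibly random, write $S=S_1+S_2$ with nonnegative integers $S_1,S_2$ that are both positive if $S\ge2$.
3. Choose $Y$ from $S_1,S_2$ by an independent fair coin. Put $V_t=Y+P$, where $P$ is an independent Poisson variable of mean $b_t$.

Thus $\mathbb EV_t=b_1+\dots+b_t$.

**Lemma 3**: Let $0<\eta\le1/10$. For each of the following two requirements there is a sequence $b_1,\dots,b_T$, with $T\le25L/\eta$, such that every counting process for that sequence meets the requirement:

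(i) $\sum_t b_t=1-\eta$ and $\mathbb E(V_T-1)^+\le e^{-L}$;

(ii) $\sum_t b_t\le1+6\eta L$ and $\Pr(V_T=0)\le e^{-L}$.

**Proof**: Let $\psi(0)=0$, and $\psi(j)=2^{j-1}-1$ for $j\ge1$. Then $\psi(j)\ge(j-1)^+$. Consider one round, and write

$$\Psi=\mathbb E\psi(V),\qquad h=\Pr(V=0),\qquad s=\Pr(V\ge2).$$

Step 2 ensures that $\psi(S_1)+\psi(S_2)\le\psi((S-1)^+)$. If $V,V'\ge1$, the right side equals $\psi(V)+\psi(V')+\psi(V)\psi(V')$. If $V'=0$, it is at most $\psi(V)/2$, and symmetrically if $V=0$. Hence $2\,\mathbb E\psi(Y)\le2\Psi(1-h)+\Psi^2+h\Psi$, that is,

$$\mathbb E\psi(Y)\le\Psi\,(1-h/2+\Psi/2). \tag{6}$$

Also $1+\psi(Y+P)\le2^P(1+\psi(Y))$, and so

$$1+\mathbb E\psi(V_t)\le e^{b_t}\,(1+\mathbb E\psi(Y)). \tag{7}$$

Both sequences begin in the same way. Put $g_0=1$, and define

$$b_t=\min\{g_{t-1}^2/20,\ g_{t-1}-\eta\},\qquad g_t=g_{t-1}-b_t,$$

until $g_t=\eta$. Each round but the last increases $1/g_t$ by at least $1/20$, so this takes at most $20/\eta$ rounds. Since $\mathbb EV_t=1-g_t$, we have $\Pr(V_t=0)\ge g_t$.

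We claim that $\mathbb E\psi(V_t)\le g_t/2$ during these rounds. This holds for $t=0$. Assume it for $t-1$, and write $g=g_{t-1}$. By (6), $\mathbb E\psi(Y)\le\Psi(1-g/4)\le g/2-g^2/8$. As $b_t\le g^2/20\le1/20$, inequality (7) gives

$$\mathbb E\psi(V_t)\le g/2-g^2/8+2b_t\le(g-b_t)/2,$$

as claimed. The initial rounds therefore end with mean $1-\eta$ and $\Psi\le\eta/2$.

For (i), append $\lceil4L/\eta\rceil$ rounds with $b_t=0$. In each of them $h\ge\eta$, so by (6) each multiplies $\Psi$ by at most $1-\eta/4$. At the end, $\Psi\le e^{-L}$.

For (ii), observe that after the initial rounds

$$h=1-\mathbb EV+\mathbb E(V-1)^+\le3\eta/2.$$

In any round, $Y=0$ occurs only when $S=0$ or, with probability one half, when $S=1$. If $S\ge3$, then $Y\ge2$ with probability at least one half. Consequently

$$\Pr(Y=0)=h(1-s),\qquad \sigma:=\Pr(Y\ge2)\ge s(1-h-s/2). \tag{8}$$

In particular $h$ never increases. In every later round, then,

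$$\Pr(V_t\ge2)\ge\sigma+(1-3\eta/2-\sigma)(1-e^{-b_t}). \tag{9}$$

The right side of (9) increases with $\sigma$, and $1-e^{-b}\ge0.9b$ for $0\le b\le0.2$.

Append one round with $b_t=2\eta$. By (9), it ends with $s\ge\eta$. Then append $\lceil L/\eta\rceil$ rounds with $b_t=4\eta^2$. These preserve the inequality $s\ge\eta$. Indeed, $s(1-h-s/2)$ increases with $s$ on $[0,1-h]$, so (8) gives $\sigma\ge\eta-2\eta^2$, and (9) gives

$$\Pr(V_t\ge2)\ge\eta-2\eta^2+(1-5\eta/2)(3.6\,\eta^2)\ge\eta.$$

By (8), each of these rounds multiplies $h$ by at most $1-\eta$. At the end, $h\le e^{-L}$. Moreover $\sum_t b_t=1+\eta+4\eta^2\lceil L/\eta\rceil\le1+6\eta L$. In both cases $T\le25L/\eta$. $\square$

**Theorem 4**: Let $H$ have $n$ nodes and no odd cycle of length at most $\ell$, and suppose that

$$\gamma=600\sqrt{\ln^3(2n)/\ell}\le1.$$

Then $\alpha_c\ge(1-\gamma)\bar\alpha_c$ and $\tau_c\le(1+\gamma)\bar\tau_c$ for every $c\ge0$.

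**Proof**: Put $\eta=\sqrt\varepsilon$ and $\beta=\eta L$. Then $64\beta\le\gamma\le1$, so $\eta\le1/10$. Let $x$ be an optimum solution of the relaxation in question. Take $b_1,\dots,b_T$ from Lemma 3, using (i) for packing and (ii) for covering.

Define random vectors $X_0=0,X_1,\dots,X_T$ as follows. To obtain $X_t$, resplit two independent copies of $X_{t-1}$ and keep one of the two results, chosen by a fair coin. Then add to each component $v$ an independent Poisson variable of mean $b_tx_v$.

Fix an edge $a$. We show by induction that there is a counting process, coupled with these vectors, such that $a\cdot X_t\le V_t$ for packing and $a\cdot X_t\ge V_t$ for covering. Take two independent copies of the pair $(X_{t-1},V_{t-1})$. Let $S$ be the sum of their second members, and let $N,N_1,N_2$ be as in (3).

- For packing, $N_1+N_2\le N\le S$. If $S\ge2$, then $N_1,N_2\le S-1$, and we take $S_1=\max\{N_1,1\}$. If $S\le1$, we take $S_1=N_1$.
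- For covering, $N_1+N_2\ge N\ge S$. If $S\ge2$, then $N_1,N_2\ge1$, and we take $S_1=\min\{N_1,S-1\}$. If $S\le1$, we take $S_1=\min\{N_1,S\}$.

With $S_2=S-S_1$, this is an admissible choice in step 2. For $i=1,2$ it satisfies $N_i\le S_i$ in the packing case and $N_i\ge S_i$ in the covering case. Use the same coin in both processes. The amount then added to the edge $a$ is Poisson with mean $b_t(a\cdot x)$. It can be coupled below $P$ when $a\cdot x\le1$, and above $P$ when $a\cdot x\ge1$. This completes the induction.

By Lemma 3 and (5), the relevant sum in (4), taken at $X=X_T$, has expectation at most $\varepsilon\le\beta$.

Resplitting and tossing the coin changes the expected weight by a factor between $1-\varepsilon$ and $1+\varepsilon$. The Poisson variables then add $b_t\,c\cdot x$ to it. Since $\varepsilon T\le25\beta$, taking expectations in (4) yields

$$\alpha_c\ge\big((1-\varepsilon)^T(1-\eta)-\beta\big)\,\bar\alpha_c\ge(1-27\beta)\,\bar\alpha_c,$$

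$$\tau_c\le\big((1+\varepsilon)^T(1+6\beta)+\beta\big)\,\bar\tau_c\le e^{32\beta}\,\bar\tau_c\le(1+64\beta)\,\bar\tau_c.\qquad\square$$

The hypothesis on $\ell$ is nearly as weak as possible. The deletion argument of Erdős [1959], applied to a random graph of large constant average degree, gives graphs of girth $\Omega(\log n)$ with $\alpha\le n/4$, whereas $\bar\alpha\ge n/2$. Thus the length of odd cycle that must be excluded to make the relative gap vanish lies between the orders $\log n$ and $\log^3n$.

## 4. "Near-König" Hypergraphs

We now allow odd cycles of every length and come to the main result.

**Theorem 5**: There is an absolute constant $C$ such that every hypergraph satisfies

(i) $\tau-\nu\le C\,\kappa^{1/3}\,\tau^{2/3}\ln(2\tau)$;

(ii) $\tau-\nu\le C\sqrt{\kappa\Delta\tau}\,\ln(2\tau)$.

The same inequalities hold with $\delta$ and $\alpha$ in place of $\tau$ and $\nu$.

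**Proof**: Transposition preserves $\Delta$. It also preserves $\kappa$, as one sees by reversing a triangular sequence. So it suffices to treat $\tau$ and $\nu$. By Theorem 2 we may assume $\kappa\ge1$. Write $\lambda=\ln(2\tau)$.

Let $\ell$ be an integer, to be chosen below. As long as there is an odd cycle of length at most $\ell$, select one and delete all edges containing any of its nodes. The selected cycles form a triangular sequence, so they have at most $\kappa\ell$ nodes in all. These nodes cover the deleted edges. If $H'$ is the hypergraph formed by the remaining edges, then

$$\tau-\nu\le\kappa\ell+\tau(H')-\nu(H'). \tag{10}$$

If $H'$ has no edges, the last difference is zero. Otherwise let $A'$ be its incidence matrix. The covering relaxation for $A'$ and the packing relaxation for its transpose have a common value $\rho\le\tau$. The corresponding integer optima are $\tau(H')$ and $\nu(H')$. Neither matrix has an odd cycle of length at most $\ell$.

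Consider (i). As $\tau-\nu\le\tau$, we may assume $\lambda(\kappa/\tau)^{1/3}\le1/C$. Choose $\ell=\lceil\lambda(\tau/\kappa)^{2/3}\rceil$, which is at least $3$ when $C$ is large.

Let $x$ be an optimum solution of either relaxation. Apply Theorem 3(ii) to $\mu=x/\rho$ with $\theta=(2\tau)^{-2}$, and put $x'=\rho\mu'$. Then $x'$ has value $\rho$, it has $O(\tau^4\lambda)$ nonzero components, and $|a\cdot x'-a\cdot x|\le1/(2\tau)$ for every row $a$. For covering, $x'/(1-1/(2\tau))$ is feasible and has value at most $\rho+1$. For packing, $x'/(1+1/(2\tau))$ is feasible and has value at least $\rho-1$.

In each case, apply Theorem 4 to the columns in the support of $x'$. The relative error is at most

$$\gamma=O\big(\sqrt{\lambda^3/\ell}\,\big)=O\big(\lambda(\kappa/\tau)^{1/3}\big),$$

and $\gamma\le1$ when $C$ is large. Hence

$$\tau(H')-\nu(H')\le(1+\gamma)(\rho+1)-(1-\gamma)(\rho-1)\le2\gamma\tau+2.$$

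Both this quantity and $\kappa\ell$ are $O(\kappa^{1/3}\tau^{2/3}\lambda)$, so (10) gives (i).

For (ii) we may likewise assume $\lambda\sqrt{\kappa\Delta/\tau}\le1/C$, and hence $\kappa\Delta\le\tau$. Choose $\ell=\lceil\lambda\sqrt{\Delta\tau/\kappa}\,\rceil$. Let $x$ be an optimum extreme point of either relaxation. By Cramer's rule, $qx$ is integral for some positive integer $q\le\Delta$. Thus $x$ has at most $\Delta\rho\le\tau^2$ nonzero components.

Apply Lemma 2 to the columns in the support of $x$. The relative error is at most

$$\gamma=420\,\Delta\lambda^2/\ell\le420\,\lambda\sqrt{\kappa\Delta/\tau},$$

and $\gamma\le1$ when $C\ge420$. By (10), $\tau-\nu\le\kappa\ell+2\gamma\tau=O(\lambda\sqrt{\kappa\Delta\tau})$. $\square$

Read in reverse, Theorem 5 says that every substantial failure of the König equality is accompanied by many odd cycles and by a very large subdeterminant.

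**Corollary**: Let $0<\eta\le1$. If $\tau\ge(1+\eta)\nu$, and in particular if $\tau\ge(1+\eta)\bar\tau$, then $H$ has $k=\Omega(\eta^3\tau/\ln^3(2\tau))$ odd cycles that share no nodes and no edges, and $A$ has a subdeterminant of absolute value $2^k$. The analogous statement holds for $\delta$ and $\alpha$.

**Proof**: We have $\tau-\nu\ge\eta\tau/2$. Apply Theorem 5(i) and take a longest triangular sequence. $\square$

For fixed $\eta$ this is best possible up to the logarithmic factor. A graph consisting of $k$ disjoint triangles has $\tau=2\nu=2k$ and $\Delta=2^k$.

By (1), Theorem 5(ii) gives $\tau-\nu=O(\sqrt\tau\ln(2\tau))$ for each fixed $\Delta$. To see that the square root cannot be lowered, we use a grid on the Möbius band. Such graphs are the familiar examples of Lovász and Schrijver for packing odd cycles (see Reed [1999]).

**Theorem 6**: For each $k\ge1$ there are graphs with $\kappa=k$, $\Delta=2^k$ and arbitrarily large $\tau$, for which $\tau-\bar\tau\ge\sqrt{k\tau}/8$.

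**Proof**: Let $s\ge4$ be even. Take the grid on the nodes $(i,j)$, $1\le i,j\le s$, and add the *seam* edges joining $(s,j)$ to $(1,s+1-j)$. The seam edges are the only ones whose ends agree in the parity of $i+j$. A cycle is therefore odd exactly when it uses an odd number of them, that is, when it is one-sided in the natural drawing on the Möbius band. Any two one-sided cycles there meet, so $\kappa=1$.

The nodes with $j\in\{1,s\}$ form the boundary cycle. Give its edges weight $y_e=3/8$, and give all other edges weight $y_e=1/4$. The weights at each node sum to one, so $\bar\tau=s^2/2$. For any node-cover $Q$,

$$|Q|=\sum_e y_e\,|e\cap Q|=s^2/2+\sum_{e\subseteq Q}y_e.$$

For $1\le j\le s/2$, join the nodes $(1,j)$, $(j,j)$, $(j,s+1-j)$, $(s,s+1-j)$ in this order by straight segments, and close the path with a seam edge. This gives $s/2$ edge-disjoint odd cycles, each of which has an edge inside $Q$. Hence $|Q|\ge s^2/2+s/8$.

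Now take $k$ disjoint copies. Then $\kappa=k$, $\tau\le ks^2$, and $\tau-\bar\tau\ge ks/8\ge\sqrt{k\tau}/8$. Finally, equality holds in (1) for graphs (Grossman, Kulkarni and Schochetman [1995]), so $\Delta=2^k$. $\square$

Thus, for every fixed $\Delta\ge2$, the largest difference between a unit-weight set covering problem of value $\tau$ and its relaxation has order $\sqrt\tau$, to within one logarithmic factor.

In contrast with the case of graphs, the restriction to the all-ones right-hand side matters in Theorem 5(i). Let $s$ be even, and take the node-packing constraints of $K_{s,s}$. Add two rows, one for each side, limiting the sum of the variables on that side to $s/2$. Every odd cycle uses one of these rows, so $\kappa\le2$. The vector with all components $1/2$ is feasible and has value $s$. An integral solution uses only one side and has value at most $s/2$.

We do not know whether the unit-weight case of Theorem 4, or the square-root bound for fixed $\Delta$, extends to general right-hand sides. When $\Delta$ is unrestricted, a gap also remains between the upper bound of Theorem 5(i) and the lower bound of Theorem 6. Reducing the error in Theorem 4 to $(\log n)^{O(1)}/\ell$ would close this gap up to logarithmic factors.
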